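# Inverting Minibatch Optimal Transport: Recovering Unknown Costs at a Fixed Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatch optimal transport is usually treated as an approximation that improves as the batch size $k$ grows. We show that any fixed $k\ge2$ already determines the exact solution, even if the cost is unknown and only one matched pair per batch is observed. Let the noise have full support on a connected open set. Let the cost be continuous and piecewise $C^1$ in the noise, with gradients that are never collinear across the data. Then the law of one matched pair determines $k$, and it determines the cost up to a positive factor and separable terms. Given $k$ and the marginals, a convex loss recovers the cost.

For Gaussian noise and costs $|x-\Psi(y)|^2$, with $\Psi$ unknown, bounded and not confined to a line, we estimate $\Psi$ up to scale and translation at the usual regression rate. The constant has no explicit dependence on the dimension. It is polynomial in $k$ when the encoded data avoid $(k-1)$-dimensional affine subspaces, and exponential in a power of $k$ otherwise. For $k=2$ and Gaussian noise, we also prove a dimension-free Hölder bound for nondegenerate costs with three bounded derivatives.

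## 1 Introduction

Multisample Flow Matching (Pooladian et al., 2023; see also Tong et al., 2023) trains a flow on noise and data that have been optimally matched in batches of size $k$. This BatchOT coupling has the correct marginals for every $k$. For the quadratic cost it approaches optimal transport (OT) as $k\to\infty$.

Pooladian et al. also pose a second problem (their Section 6.3). The cost is *unknown*, and one only sees pairs produced by an oracle that solves small assignment problems, as a person choosing among a few options might. Can the population transport problem be solved from such pairs? Their method fits a flow to the oracle's coupling and gives an approximate answer. But that coupling can be far from optimal. In the example of Section 6, it achieves only a fraction $O(\sqrt{\log k/d})$ of the possible saving in dimension $d$.

We invert the oracle instead. The errors of a finite batch are shaped by the cost, and they turn out to reveal it.

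**Contributions:**

- Under a non-collinearity condition, the law of one matched pair determines the batch size and the cost, up to scale and separable terms, among all continuous nonseparable costs (Theorem 3.1). This holds for every finite $k\ge2$. It fails for $k=1$, and it can fail for the exact OT plan.
- Over a compact model class containing the cost, a convex loss yields asymptotically exact OT as the number of pairs grows, with $k$ fixed (Corollary 3.2).
- For Gaussian noise, we prove dimension-free stability and sample complexity bounds. They cover unknown bounded encoders for every $k\ge2$ (Theorems 4.1 and 4.2), and general smooth nondegenerate costs for $k=2$ (Theorem 4.3).

## 2 Preliminaries

### 2.1 Costs and couplings

The noise $x\sim q_0$ lies in a connected open set $X\subseteq\mathbb R^d$, and the data $y\sim q_1$ lie in a Polish space $Y$. Both laws have full support. For $q_1$ this is no restriction, since we may take $Y=\operatorname{supp}q_1$. Finite data sets are allowed.

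A *cost* is a continuous, $q_0\otimes q_1$-integrable function on $X\times Y$. It is *separable* if it has the form $a(x)+b(y)$. For $\lambda>0$, the costs $c$ and $\lambda c+a+b$ have the same optimal assignments and the same optimal plans, so no oracle can distinguish them.

### 2.2 BatchOT couplings

Draw $x_1,\dots,x_k\sim q_0$ and $y_1,\dots,y_k\sim q_1$ independently. Choose a doubly stochastic matrix $\pi$ as a measurable function of this batch, and output $(x_i,y_j)$ with probability $\pi(i,j)/k$. We call the law $q$ of the output a *$k$-sample coupling*. It has marginals $q_0,q_1$, and
$$q\le k\,q_0\otimes q_1. \tag{1}$$

We call $q$ a *BatchOT coupling for $(c,k)$* if $\pi$ almost surely minimizes $\frac1k\sum_{i,j}\pi(i,j)c(x_i,y_j)$. Ties may be broken in any way. Write $V_k(c)$ for the expected minimum. The expected *saving* is
$$G_k(c)=\mathbb E_{q_0\otimes q_1}c-V_k(c).$$
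The functional $G_k$ is nonnegative, convex and positively homogeneous, and it ignores separable terms.

From now on, $q$ is a BatchOT coupling for $(c,k)$ with $k\ge2$. We observe $n$ independent pairs from $q$, and never the batches they came from. The letter $C$ denotes absolute constants.

## 3 Inverting a BatchOT Coupling

The *regret* of the oracle under a candidate cost $\tilde c$ is
$$R(\tilde c)=\mathbb E_q\tilde c-V_k(\tilde c)\ \ge\ 0 .$$
It is the expected suboptimality of the hidden assignments, yet it depends on the oracle only through $q$.

Let $Y_x$ be the set of $y$ for which $c(\cdot,y)$ is $C^1$ near $x$. We make two assumptions on the true cost.

**(A1)** For each $y$, the function $c(\cdot,y)$ is $C^1$ outside a finite union of affine hyperplanes.

**(A2)** For each $x\in X$, the set $\{\nabla_xc(x,y):y\in Y_x\}$ is not contained in an affine line.

**Theorem 3.1 (Identification).** *Assume (A1) and (A2).*

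*(i) A cost $\tilde c$ has $R(\tilde c)=0$ if and only if $\tilde c=\lambda c+a(x)+b(y)$ for some $\lambda\ge0$.*

*(ii) Suppose $q$ is also a BatchOT coupling for $(\tilde c,\tilde k)$, where $\tilde c$ is a nonseparable cost and $\tilde k\ge1$. Then $\tilde k=k$ and $\tilde c=\lambda c+a(x)+b(y)$ with $\lambda>0$.*

So $q$ determines the exact optimal plans between $q_0$ and $q_1$, and the optimal assignments of all batches of all sizes. The competitor $\tilde c$ need not be differentiable.

**Role of the hypotheses.** Assumption (A2) cannot be dropped. For $d=1$ and $c=-x\psi(y)$, composing $\psi$ with a strictly increasing function changes no optimal assignment. A finite batch size is also needed. Between two standard Gaussians, every cost $-x^\top Ay$ with $A\succ0$ has the identity as its optimal map.

**A convex objective.** For estimation we assume that $k$, $q_0$ and $q_1$ are known. For instance, $q_1$ may be the empirical law of a data set. Fix a scale $g>0$ and rescale the true cost so that $G_k(c)=g$. Given pairs $(x^{(m)},y^{(m)})$, we minimize
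$$L_n(\tilde c)=\frac{G_k(\tilde c)^2}{2g}+\frac1n\sum_{m=1}^n\tilde c(x^{(m)},y^{(m)})-\mathbb E_{q_0\otimes q_1}\tilde c. \tag{2}$$
This objective is convex in $\tilde c$. An unbiased estimate of it needs two independent assignment problems of size $k$, and no ODE simulation or adversary. Its expectation $L$ satisfies
$$\mathcal E(\tilde c):=L(\tilde c)-L(c)=\frac{(G_k(\tilde c)-g)^2}{2g}+R(\tilde c). \tag{3}$$

**Corollary 3.2 (Exact OT at a fixed batch size).** *Assume (A1) and (A2). Let $u,v\ge1$ be integrable under $q_0,q_1$ respectively. Let $\mathcal C\ni c$ be a set of costs that is compact for the norm $\sup|\tilde c(x,y)|/(u(x)+v(y))$. Let $\hat c_n$ minimize $L_n$ over $\mathcal C$, and let $\hat\pi_n$ be a coupling of $q_0,q_1$ within $1/n$ of optimal for $\hat c_n$. Then almost surely*
$$\mathbb E_{\hat\pi_n}c\ \longrightarrow\ \inf_{\pi\in\Gamma(q_0,q_1)}\mathbb E_\pi c ,$$
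*where $\Gamma(q_0,q_1)$ is the set of all couplings.*

Computing $\hat\pi_n$ is a transport problem with a known cost. It needs no further oracle calls, and we make no claim about its running time.

## 4 Dimension-Free Recovery

In this section $q_0=\mathcal N(0,I_d)$. For a random vector $z$ with covariance $\Sigma$, put
$$\tau(z)=\operatorname{tr}\Sigma-\|\Sigma\|_{\rm op}.$$
This is the smallest mean squared distance from $z$ to an affine line, so it quantifies (A2).

### 4.1 Unknown encoders

An *encoder* is a continuous map $\Phi$ from $Y$ to the closed unit ball of $\mathbb R^d$ with $\mathbb E_{q_1}\Phi=0$. We identify it with the cost $-\langle x,\Phi(y)\rangle$, which is equivalent to $|x-\Phi(y)|^2$. After centering and scaling, this includes all costs $|M(x-y)|^2$ on bounded data. We write $\|\Phi\|$ for the $L^2(q_1)$ norm.

Let the true cost be an encoder $\Psi$ with $\tau=\tau(\Psi(y))>0$. For $\delta\in(0,1]$, we call $\Psi$ *$(k,\delta)$-spread* if
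$$\mathbb P\big(\operatorname{dist}(\Psi(y),S)<\delta\big)\le\frac1{2k}\quad\text{for every affine subspace $S$ with }\dim S\le k-1 .$$
This requires $k\le d$.

**Theorem 4.1 (Quadratic growth).** *Every encoder $\Phi$ satisfies*
$$R(\Phi)\ \ge\ \kappa\,\min_{\lambda\in\mathbb R}\|\Phi-\lambda\Psi\|^2,$$
*where one may take*

*(i) $\kappa=\exp(-Ck^3\log k/\tau^2)$ for every $k\ge2$, and $\kappa=\tau/C$ for $k=2$;*

*(ii) $\kappa=\delta^2\tau/(Ck^3\sqrt{\log k})$ if $\Psi$ is $(k,\delta)$-spread.*

For encoders, $R$ depends on $q$ only through $\mathbb E_q[x\mid y]$. This barycentric map does not preserve the marginals, but it determines the exact optimal plans.

**Theorem 4.2 (Sample complexity).** *Let $\mathcal F$ be a set of encoders that is compact in the supremum norm, with covering numbers $N(\cdot)$. Suppose that $\Psi\in\mathcal F$, that $G_k(\Psi)=g$, and that $\varepsilon>0$ satisfies*
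$$\int_0^\varepsilon\sqrt{\log 2N(t)}\,dt\le\sqrt n\,\varepsilon^2 .$$
*Let $\hat\Phi$ minimize $L_n$ over $\mathcal F$, and let $\hat\pi$ be an optimal plan for $\hat\Phi$. With $\kappa$ as in Theorem 4.1,*
$$\mathbb E\|\hat\Phi-\Psi\|^2\le\frac{C\log^3k}{\tau^4\kappa^2}\,\varepsilon^2,\qquad \mathbb E_{\hat\pi}c-\inf_\pi\mathbb E_\pi c\le2\sqrt d\,\|\hat\Phi-\Psi\| .$$

The condition on $\varepsilon$ is the usual one for least-squares regression over $\mathcal F$, although no value of $\Psi$ is ever observed. If $\mathcal F$ lies in a linear space of dimension $p$, one can take $\varepsilon^2=Cp\log n/n$ for $n\ge2$. The factor $\sqrt d$ is the typical length of the noise. In Section 6 it cancels against the size of the optimal saving.

### 4.2 General smooth costs

Call a cost *smooth* if it is $C^3$ in $x$ and $\nabla_xc$, $\nabla_x^2c$ and $\nabla_x^3c$ have Hilbert–Schmidt norm at most $1$ everywhere. An example is $d^{-1/2}\sum_ih_i(x^i,y)$, where the first three derivatives of each $h_i(\cdot,y)$ are bounded by $1$. Write $\|\tilde c\|$ for the $L^2(q_0\otimes q_1)$ distance from $\tilde c$ to the separable functions. On encoders this agrees with the previous norm.

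**Theorem 4.3.** *Let $k=2$. Suppose that $c$ is smooth and that $\tau(\nabla_xc(x,y))\ge\tau>0$ for each fixed $x$, where $y\sim q_1$. Then every smooth $\tilde c$ satisfies*
$$\min_{\lambda\in\mathbb R}\|\tilde c-\lambda c\|^2\le C\tau^{-5}R(\tilde c)^{1/10}.$$
*If $G_2(c)=g$ and $\hat c$ minimizes $L_n$ over a class $\mathcal C\ni c$ of smooth costs, then*
$$\|\hat c-c\|^2\le Cg^{-2}\tau^{-5}\,\sup_{\tilde c\in\mathcal C}\Big|\frac1n\sum_m\tilde c(x^{(m)},y^{(m)})-\mathbb E_q\tilde c\Big|^{1/10}.$$

This controls the cost under $q_0\otimes q_1$. Unlike Theorem 4.2, it does not by itself give a rate for the optimal plan, which may be singular with respect to that measure.

## 5 Related Work

The theory of BatchOT has focused on its distance from OT when the cost is known. Pooladian et al. (2023) show convergence as $k\to\infty$ and that the expected batch cost is nonincreasing in $k$. Boïté et al. (2026) and Jeon (2026) give rates in $k$ in the semidiscrete case. Zhang et al. (2025) study very large batches empirically. Chambolle and Hertrich (2026) keep $k$ fixed and analyze repeated reflow. We keep $k$ fixed, do not know the cost, and do not choose the oracle's inputs.

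### 5.1 Inverse Optimal Transport

Cost learning often starts from a population entropic plan, whose log-density is an affine function of the cost up to separable terms (Dupuy and Galichon, 2014; Ma et al., 2020). No such formula is available for BatchOT. González-Sanz et al. (2023, 2024) study identification from optimal values and on finite spaces.

The closest work in transport is that of Peyré et al. (2026), who use a convex suboptimality gap to study recovery of bilinear costs from an unregularized population plan. A population plan cannot identify a general cost, since one may raise the cost away from its support. Theorem 3.1 shows that a finite batch removes this obstruction.

The closest work in econometrics is that of Fox (2010), who identifies features of a match surplus, such as signs and ratios of cross derivatives, from many finite markets. The participants of each market are observed there. Here a single pair is observed, and identification does not require knowing the market size.

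Several of our tools are borrowed. The regret is a Fenchel–Young loss for a randomized linear program (Blondel et al., 2020; Berthet et al., 2020). Theorem 3.1 uses Pexider's functional equation (Aczél, 1966). Lemma A.2 is a form of parallel rigidity, as used to recover locations from directions (Hand et al., 2018). Subadditivity along Gaussian rotations appears in Kindler and O'Donnell (2012). The integration by parts in Theorem 4.3 comes from Malliavin calculus (Nualart, 2006).

## 6 Examples

**The costs of Pooladian et al.** Their unknown-cost experiments use Gaussian mixture marginals and four costs. Assumptions (A1) and (A2) hold for:

- $|x-y|^2$ and $\|x-y\|_1$, when $d\ge2$;
- $|M(x-y)|^2$, when $\operatorname{rank}M\ge2$;
- the cosine cost on $X=Y=\mathbb R^d\setminus\{0\}$, when $d\ge3$.

Indeed, at each $x$ the gradients contain, respectively, an open set, all sign vectors, a plane, and a $(d-1)$-dimensional ball.

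**A weak oracle in high dimension.** Let $y$ be uniform on $\{\pm d^{-1/2}\}^d$, and let the cost be $-\langle x,Ay\rangle$. The matrix $A$ is unknown, with singular values in $[1/2,1]$. If $A=UP$ is its polar decomposition, the coupling $y=\operatorname{sign}(U^\top x)/\sqrt d$ saves at least $\sqrt{d/2\pi}$. By (7) below, the oracle saves at most $\sqrt{2\log k}$. It therefore needs $k=e^{\Omega(d)}$ to reach a constant fraction of the optimal saving.

Now let $d$ be large and $2\le k\le d/2$. Take $\mathcal F=\{y\mapsto By:\|B\|_{\rm op}\le1\}$ and $g=1/16$. By (7) and (10), the normalized true encoder is $tAy$ with $1/(16\sqrt{2\log k})\le t\le1$.

The mean squared distance from $y$ to an affine subspace of dimension at most $k-1$ is at least $1/2$. By Talagrand's concentration inequality for convex Lipschitz functions, the distance is below $1/2$ with probability at most $Ce^{-d/C}$. So the encoder is $(k,t/4)$-spread, and $\tau\ge t^2/8$. By Theorem 4.2, the plan $\hat\pi$ achieves in expectation at least a fraction
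$$1-Ck^3\log^7k\,\sqrt{d^2\log n/n}$$
of the optimal saving. Polynomially many pairs thus replace an exponentially large batch.

## 7 Conclusion

Under a non-collinearity condition, a BatchOT coupling of any size $k\ge2$ determines its cost, and hence the exact transport plans. For Gaussian noise, the inversion is stable uniformly in the dimension in the two settings of Section 4. We do not claim that the powers of $k$ or the exponent $1/10$ are optimal. Polynomial constants for $k>d$, and rates for general smooth costs with $k\ge3$, remain open.

## A Theorems and Proofs

### A.1 Proof of Theorem 3.1

**Test batches.** Put
$$\Delta c=c(x,y')+c(x',y)-c(x,y)-c(x',y').$$
A cost is separable exactly when $\Delta c\equiv0$. Exchanging $x$ and $x'$ changes the sign of $\Delta c$.

Consider the batch with noise $(x,x',\dots,x')$ and data $(y,y',\dots,y')$. In total cost, every permutation that moves the index $1$ exceeds every permutation that fixes it by exactly $\Delta c$. By continuity and Birkhoff's theorem, for all batches in a neighborhood of this one, every optimal matrix satisfies
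$$\pi(1,1)=1\ \text{ if }\Delta c>0,\qquad \pi(1,1)=0\ \text{ if }\Delta c<0. \tag{4}$$
Every such neighborhood has positive probability.

**Lemma A.1.** *If $c$ is not separable and $1\le j<k$, then $V_k(c)<V_j(c)$.*

*Proof.* In a batch of size $k$, select $j$ noise points and $j$ data points uniformly and independently, and match them optimally. Average over the selections and multiply by $k/j$. The result is a doubly stochastic matrix with expected average cost $V_j(c)$. Its $(1,1)$ entry is at most $j/k<1$. By (4), it is suboptimal with positive probability. ∎

**Proof of (i).** The "if" direction is immediate. Suppose that $R(\tilde c)=0$. Then the oracle's matrix is almost surely optimal for $\tilde c$. By (4), we never have $\Delta c>0>\Delta\tilde c$.

For data points $y_i,y_j$, write $f_{ij}=c(\cdot,y_i)-c(\cdot,y_j)$, and define $\tilde f_{ij}$ likewise. We have shown that
$$f_{ij}(x)>f_{ij}(x')\ \Longrightarrow\ \tilde f_{ij}(x)\ge\tilde f_{ij}(x'). \tag{5}$$

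*Step 1: one triangle.* Fix $x_*\in X$. Call $y_1,y_2,y_3\in Y_{x_*}$ a *triangle* if their gradients $\nabla_xc(x_*,y_i)$ are not collinear. For a triangle, $(f_{12},f_{23})$ is a submersion from some open neighborhood $U$ of $x_*$ onto an open rectangle $I\times J$. In particular, $f_{12}$, $f_{23}$ and $f_{13}=f_{12}+f_{23}$ have no critical points in $U$.

Suppose that $x,x'\in U$ and $f_{12}(x)=f_{12}(x')$. Approach $x$ through points with larger $f_{12}$. Then (5) and continuity give $\tilde f_{12}(x)\ge\tilde f_{12}(x')$, and symmetry gives equality. The other two sides behave in the same way. So on $U$,
$$\tilde f_{12}=\alpha(f_{12}),\qquad\tilde f_{23}=\beta(f_{23}),\qquad\tilde f_{13}=\gamma(f_{13}),$$
where $\alpha,\beta,\gamma$ are nondecreasing and $\alpha(r)+\beta(t)=\gamma(r+t)$ on $I\times J$.

Comparing the points $(r+h,t)$ and $(r,t+h)$ gives $\alpha(r+h)-\alpha(r)=\beta(t+h)-\beta(t)$. For small $h>0$, this common increment depends only on $h$. It is additive and nonnegative, so it equals $\lambda h$ for some $\lambda\ge0$. Hence $\tilde f_{ij}-\lambda f_{ij}$ is constant near $x_*$ for all three sides. Any one side determines this slope $\lambda$, because $\nabla f_{ij}(x_*)\ne0$.

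*Step 2: all data points.* By (A2) there is a triangle at $x_*$. Let $\lambda(x_*)$ be its slope. The three lines through pairs of its gradients have no common point. So any $y\in Y_{x_*}$ forms a triangle with one of its sides, and that triangle has the same slope. By adding differences, we see that $\tilde f_{ij}-\lambda(x_*)f_{ij}$ is constant near $x_*$ for every pair $y_i,y_j\in Y_{x_*}$.

*Step 3: all noise points.* A triangle at $x_*$ remains a triangle at nearby points, with the same slope. So $\lambda(\cdot)$ is locally constant. Since $X$ is connected, it is a constant $\lambda$.

Fix any $y_1,y_2\in Y$. By (A1) and Step 2, the continuous function $\tilde f_{12}-\lambda f_{12}$ is locally constant outside finitely many hyperplanes. These cut any ball in $X$ into finitely many convex pieces with dense union. The function therefore takes finitely many values on the ball, so it is constant there. By connectedness it is constant on $X$. Thus $\tilde c-\lambda c$ is separable. ∎

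**Proof of (ii).** By (A2), $c$ is not separable. If $\tilde k<k$, then $V_k(c)=\mathbb E_qc\ge V_{\tilde k}(c)$, because $q$ is a $\tilde k$-sample coupling. This contradicts Lemma A.1. The same argument applied to $\tilde c$ excludes $\tilde k>k$. So $\tilde k=k$ and $R(\tilde c)=0$. Part (i) applies, and $\lambda\ne0$ since $\tilde c$ is not separable. ∎

### A.2 Proof of Corollary 3.2

In the given norm, the maps $\tilde c\mapsto\mathbb E_\pi\tilde c$ are Lipschitz uniformly over all couplings $\pi$. Hence $G_k$ is Lipschitz too. The empirical averages in (2) have almost surely bounded Lipschitz constants. The strong law of large numbers on finite nets then gives $\sup_{\mathcal C}|L_n-L|\to0$ almost surely.

On this event, any subsequence of $(\hat c_n)$ has a further subsequence converging to some $c_\infty$ with $\mathcal E(c_\infty)=0$. By (3) and Theorem 3.1, $c_\infty=c+a(x)+b(y)$, and $a,b$ are integrable. Along this subsequence, the suboptimality of $\hat\pi_n$ for $c_\infty$ tends to zero. It equals the suboptimality for $c$. ∎

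### A.3 Proof of Theorem 4.1

**Notation.** Put $s=\sqrt{2\log k}$. The wedge product has inner product
$$\langle a\wedge b,a'\wedge b'\rangle=\langle a,a'\rangle\langle b,b'\rangle-\langle a,b'\rangle\langle b,a'\rangle .$$
So $|a\wedge b|$ is the area spanned by $a$ and $b$.

**Lemma A.2.** *Let $z,\tilde z$ be bounded, centered random vectors with $\tau(z)>0$. Let $(z_1,\tilde z_1)$ and $(z_2,\tilde z_2)$ be independent copies of $(z,\tilde z)$. Then*
$$W:=\mathbb E|(z_1-z_2)\wedge(\tilde z_1-\tilde z_2)|^2\ \ge\ 2\tau(z)\min_\lambda\mathbb E|\tilde z-\lambda z|^2. \tag{6}$$

*Proof.* Let $h=\tilde z-\lambda z$ with the minimizing $\lambda$, so that $\mathbb E\langle z,h\rangle=0$. The wedge product in (6) equals
$$(z_1\wedge h_1+z_2\wedge h_2)-(z_1\wedge h_2+z_2\wedge h_1).$$
The second bracket has mean zero given either copy, so it is orthogonal to the first. With $\Sigma=\mathbb Ezz^\top$, we obtain
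$$W\ge2\big(\operatorname{tr}\Sigma\;\mathbb E|h|^2-\mathbb E\,h^\top\Sigma h\big)+2\big(\|\mathbb E\,zh^\top\|_{\rm HS}^2-(\mathbb E\langle z,h\rangle)^2\big)\ge2\tau(z)\,\mathbb E|h|^2.\qquad∎$$

**Proof structure.** Put $z_j=\Psi(y_j)$ and $\tilde z_j=\Phi(y_j)$. The oracle maximizes $\sum_i\langle x_i,z_{\sigma(i)}\rangle$ over permutations $\sigma$. We call $\sum_i\langle x_i,\tilde z_{\sigma(i)}\rangle$ the *score* of $\sigma$. Then $kR(\Phi)$ is the expected difference between the best score and the oracle's score. In each case we improve on the oracle's score by a multiple of $W$, and then apply Lemma A.2.

For any fixed vectors $v_j$, the Gaussian maximal inequality gives
$$\mathbb E\max_\sigma\sum_i\langle x_i,v_{\sigma(i)}\rangle\le\sum_j\mathbb E\max_i\langle x_i,v_j\rangle\le s\sum_j|v_j|. \tag{7}$$

Write $e=z_1-z_2$ and $\tilde e=\tilde z_1-\tilde z_2$. When $e\ne0$, let $P$ be the orthogonal projection onto $e^\perp$, and put $w_i=P(z_i-z_1)$. Then $w_1=w_2=0$ and $|w_i|\le2$.

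#### A.3.1 Every batch size

Fix $y_1,y_2$ with $e\wedge\tilde e\ne0$. For $i\ge3$, $|w_i|$ is the distance from $z_i$ to a fixed line, so $\mathbb E|w_i|^2\ge\tau$. Hence, with probability at least $(\tau/8)^{k-2}$, we have $|w_i|^2\ge\tau/2$ for all $i\ge3$. Fix such data.

Let $u$ be the projection of $(x_1-x_2)/\sqrt2$ onto $\operatorname{span}(e,\tilde e)$. It is a standard Gaussian in that plane. Let $E$ be the event that every $\Psi$-optimal permutation maps $\{1,2\}$ to itself. We claim that
$$\mathbb P(E\mid u)\ge\exp(-Ck^3\log k/\tau^2)\qquad\text{for }|u|\le1. \tag{8}$$

To prove this, put $M=\max_\sigma\sum_i\langle x_i,z_{\sigma(i)}-z_i\rangle\ge0$. By (7), $\mathbb EM\le ks$. With the other Gaussian coordinates fixed, $M$ is $2\sqrt2$-Lipschitz in $u$. So for $|u|\le1$,
$$\mathbb E[M\mid u]\le ks+2\sqrt2(1+\sqrt2)\le4ks,$$
and $\mathbb P(M<8ks\mid u)\ge1/2$.

Now replace each $x_i$ by $x_i+\Lambda w_i$, where $\Lambda=16ks/\tau$. This leaves $x_1,x_2$, and hence $u$, unchanged. In the oracle's shifted objective, the identity beats $\sigma$ by at least
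$$\frac\Lambda2\sum_i|w_i-w_{\sigma(i)}|^2-M .$$
If $\sigma$ does not preserve $\{1,2\}$, then one index leaves this set and another enters it. The sum is then at least $\tau$, so the display is at least $8ks-M$.

The shifted Gaussian therefore gives $E$ conditional probability at least $1/2$. Its density relative to the unshifted Gaussian has second moment $\exp(\Lambda^2\sum_i|w_i|^2)$. By Cauchy–Schwarz, $\mathbb P(E\mid u)\ge\frac14\exp(-4k\Lambda^2)$, which proves (8).

On $E$, the oracle matches the first two points according to the sign of $\langle u,e\rangle$. If $\langle u,\tilde e\rangle$ has the opposite sign, swapping them raises the score by $\sqrt2\,|\langle u,\tilde e\rangle|$. Let $\theta$ be the angle between $e$ and $\tilde e$. Polar coordinates give, for an absolute constant $c_0>0$,
$$\mathbb E\big[|\langle u,\tilde e\rangle|;\ \langle u,e\rangle\langle u,\tilde e\rangle<0,\ |u|\le1\big]=c_0|\tilde e|(1-\cos\theta)\ge\frac{c_0}{16}|e\wedge\tilde e|^2 .$$
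Here we used $1-\cos\theta\ge\frac12\sin^2\theta$ and $|e|,|\tilde e|\le2$. Averaging over the data,
$$kR(\Phi)\ge C^{-1}(\tau/8)^{k-2}\exp(-Ck^3\log k/\tau^2)\,W .$$
Since $\tau\le1$, Lemma A.2 gives the first value of $\kappa$. For $k=2$ the event $E$ always holds, so $R(\Phi)\ge W/C$. This gives the second value. ∎

#### A.3.2 Spread encoders

*Step 1: using the noise that the oracle ignores.* Fix data for which the $z_j$ are distinct, and let $V=\operatorname{span}\{z_j-z_1\}$. Split the noise batch into independent components $\xi\in V^k$ and $\zeta\in(V^\perp)^k$. The oracle's permutation is almost surely unique and is a function $\sigma_\xi$ of $\xi$. By exchangeability it is uniformly distributed.

Let $b_j$ be the projection of $\tilde z_j$ onto $V^\perp$, let $\bar b$ be the average of the $b_j$, and put $\nu^2=\sum_j|b_j-\bar b|^2\le k$. Let $T$ be the oracle's expected score. The component $\zeta$ contributes nothing to $T$, and $T\le ks$ by (7).

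Take an independent copy $\xi'$ of $\xi$, and put
$$\xi^\theta=\xi\cos\theta+\xi'\sin\theta,\qquad B(\theta)=\big(b_{\sigma_{\xi^\theta}(i)}\big)_{i\le k}.$$
Between $\sigma_\xi$ and $\sigma_{\xi^\theta}$, choose the permutation with the larger value of $\langle\zeta,B(\cdot)\rangle$, using a fair coin for ties. Given $(\xi,\xi')$, each is chosen with probability $1/2$. Also $\mathbb E[\xi\mid\xi^\theta]=\xi^\theta\cos\theta$. The expected score of this rule is therefore
$$\frac{1+\cos\theta}2\,T+\frac{\mathbb E|B(\theta)-B(0)|}{\sqrt{2\pi}} .$$

Let $\theta=\pi/(2m)$ for a positive integer $m$. The process $B$ is stationary, and $B(\pi/2)$ is independent of $B(0)$ with mean $(\bar b,\dots,\bar b)$. The triangle inequality and Jensen's inequality give
$$m\,\mathbb E|B(\theta)-B(0)|\ge\mathbb E|B(\pi/2)-B(0)|\ge\nu .$$
If $\nu>0$, take $m=\lceil4ks/\nu\rceil\le5ks/\nu$. The rule then improves on $T$ by at least
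$$\frac{\nu}{\sqrt{2\pi}\,m}-\frac{\pi^2ks}{16m^2}\ \ge\ \frac{\nu^2}{25ks}.$$
Finally, $\nu^2=\frac1k\sum_{i<j}|b_i-b_j|^2$ and $|b_1-b_2|=\operatorname{dist}(\tilde e,V)$. Averaging over the data and using exchangeability,
$$R(\Phi)\ge\frac1{100ks}\,\mathbb E\big[\operatorname{dist}(\tilde e,V)^2;\ z_1,\dots,z_k\text{ distinct}\big]. \tag{9}$$

*Step 2: from the batch to a pair.* Fix $y_1,y_2$ with $e\ne0$, and put $v=P\tilde e$. For $i\ge3$, let
$$S_i=z_1+\operatorname{span}\{e,\ \tilde e,\ z_l-z_1:\ l\ge3,\ l\ne i\}.$$
This affine subspace has dimension at most $k-1$ and does not depend on $y_i$. By a union bound, with probability at least $1/2$ we have $\operatorname{dist}(z_i,S_i)\ge\delta$ for all $i\ge3$. On this event the $z_j$ are distinct. Moreover, each $w_i$ with $i\ge3$ is at distance at least $\delta$ from the span of $v$ and the other $w_l$.

Write $v=\sum_{i\ge3}a_iw_i+r$ with $r\perp V$. Then $|r|=\operatorname{dist}(\tilde e,V)$, and $|r|\ge\delta|a_i|$ for each $i$. Hence
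$$\tfrac12|e\wedge\tilde e|\le|v|\le\Big(1+\frac{2(k-2)}\delta\Big)|r|\le\frac{2k}\delta|r| .$$
Substituting into (9) gives $R(\Phi)\ge\delta^2W/(3200k^3s)$. Lemma A.2 completes the proof. ∎

### A.4 Proof of Theorem 4.2

**Fixing the scale.** Lemma A.1 and a direct computation for two points give
$$G_k(\Psi)\ge G_2(\Psi)=\frac{\mathbb E|z_1-z_2|}{2\sqrt\pi}\ge\frac{\|\Psi\|^2}{2\sqrt\pi}\ge\frac{\|\Psi\|^2}4. \tag{10}$$
In particular $g\ge\tau/4$.

Let $\ell(\tilde c)=\mathbb E_{q_0\otimes q_1}\tilde c-\mathbb E_q\tilde c$. This functional is linear, $\ell=G_k-R$, and $\ell(c)=g$. By (7), both $|\ell|$ and $G_k$ are bounded by $s\|\cdot\|$ on linear combinations of encoders.

Let $\|c\|,\|\tilde c\|\le1$, and let $\lambda$ attain $D=\min_\lambda\|\tilde c-\lambda c\|$. Then
$$g|\lambda-1|\le|G_k(\tilde c)-g|+R(\tilde c)+sD .$$
We have $g\le s$ and $R(\tilde c)\le2s$. So by (3), each of the first two terms is at most $\sqrt{2s\mathcal E(\tilde c)}$. Since $\|\tilde c-c\|\le D+|\lambda-1|$,
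$$\|\tilde c-c\|^2\le Cs^2g^{-2}\big(\mathcal E(\tilde c)+D^2\big). \tag{11}$$
Theorem 4.1 now gives
$$\|\Phi-\Psi\|^2\le K\mathcal E(\Phi),\qquad K=Cs^2/(\tau^2\kappa).$$

**The empirical process.** Put
$$Z(h)=\frac1n\sum_m\langle x^{(m)},h(y^{(m)})\rangle-\mathbb E_q\langle x,h(y)\rangle .$$
Since $\hat\Phi$ minimizes $L_n$, we have $\mathcal E(\hat\Phi)\le Z(\hat\Phi-\Psi)$.

By (1), the law of $x$ given $y$ has density at most $k$ relative to the Gaussian. So, given $y$, the variable $\langle x,h(y)\rangle$ has sub-Gaussian norm at most $Cs|h(y)|$. We use this twice.

First, $Z(h)$ has sub-Gaussian norm at most $Cs\|h\|_\infty/\sqrt n$. Dudley's inequality (van der Vaart and Wellner, 1996, Corollary 2.2.8) gives
$$\mathbb E\sup_{\substack{\Phi,\Phi'\in\mathcal F\\ \|\Phi-\Phi'\|_\infty\le\varepsilon}}|Z(\Phi-\Phi')|\le\frac{Cs}{\sqrt n}\int_0^\varepsilon\sqrt{\log2N(t)}\,dt\le Cs\varepsilon^2 .$$

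Second, if $\|h\|_\infty\le2$, then $\mathbb E_q|\langle x,h(y)\rangle|^j\le j!\,(Cs)^j\|h\|^2$ for all $j\ge2$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) gives
$$\mathbb P\Big(|Z(h)|>Cs\big(\|h\|\sqrt{t/n}+t/n\big)\Big)\le2e^{-t}.$$
Apply this to $h=\Phi-\Psi$ for all $\Phi$ in a minimal $\varepsilon$-net of $\mathcal F$. The entropy condition implies $\log2N(\varepsilon)\le n\varepsilon^2$. By a union bound, the inequality $|Z(h)|\le Cs(\|h\|\sqrt{t/n}+t/n)$ holds on the whole net for a random $t$ with $\mathbb Et\le Cn\varepsilon^2$.

Approximate $\hat\Phi$ by a point of the net, and write $r^2=\mathbb E\|\hat\Phi-\Psi\|^2$. The two bounds and Cauchy–Schwarz give $r^2\le CKs(r\varepsilon+\varepsilon^2)$. Hence $r^2\le CK^2s^2\varepsilon^2$, which is the first claim.

For the second claim, every coupling $\pi$ satisfies $|\mathbb E_\pi\langle x,\hat\Phi(y)-\Psi(y)\rangle|\le\sqrt d\,\|\hat\Phi-\Psi\|$. Apply this to $\hat\pi$ and to an optimal plan for $\Psi$. ∎

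### A.5 Proof of Theorem 4.3

**Notation.** Norms of derivatives are Hilbert–Schmidt norms. Note that $\tau\le1$. For a bounded $C^1$ vector field $\xi$ with bounded derivative, let $\nabla^*\xi=\langle x,\xi\rangle-\operatorname{div}\xi$. We use three standard facts about the Gaussian measure (Nualart, 2006; Boucheron et al., 2013). For Lipschitz $f$,
$$\mathbb E[f\,\nabla^*\xi]=\mathbb E\langle\nabla f,\xi\rangle,\qquad\mathbb E(\nabla^*\xi)^2\le\mathbb E|\xi|^2+\mathbb E|\nabla\xi|^2,\qquad\operatorname{Var}f\le\mathbb E|\nabla f|^2. \tag{12}$$

*Step 1: small regret aligns the level sets.* Fix $y,y'$. Put $f=c(\cdot,y)-c(\cdot,y')$, and define $\tilde f$ likewise. For independent Gaussians $x,x'$, let
$$\rho_t=\mathbb P\big(\tilde f(x)>t\ge\tilde f(x'),\ f(x)<f(x')\big).$$
The oracle matches $x$ to $y$ when $f(x)<f(x')$. By symmetry in $x$ and $x'$,
$$R(\tilde c)\ge\mathbb E\big[(\tilde f(x)-\tilde f(x'))_+;\ f(x)<f(x')\big]=\mathbb E_{y,y'}\int\rho_t\,dt. \tag{13}$$

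Fix $t$, and let $a=\sup\{b:\mathbb P(\tilde f>t,\ f<b)\le\sqrt{\rho_t}\}\in[-\infty,\infty]$. Then $\mathbb P(\tilde f>t,\ f<a)\le\sqrt{\rho_t}$. For every $b$,
$$\mathbb P(\tilde f>t,\ f<b)\;\mathbb P(\tilde f\le t,\ f\ge b)\le\rho_t .$$
Letting $b\downarrow a$ gives $\mathbb P(\tilde f\le t,\ f>a)\le\sqrt{\rho_t}$. So outside $\{f=a\}$, the events $\{\tilde f>t\}$ and $\{f>a\}$ differ on a set of probability at most $2\sqrt{\rho_t}$.

*Step 2: the gradients are nearly parallel.* Let
$$\xi=|\nabla f|^2\nabla\tilde f-\langle\nabla f,\nabla\tilde f\rangle\nabla f .$$
Smoothness and (12) give $\mathbb E(\nabla^*\xi)^2\le C$. Since $\xi\perp\nabla f$, we have $\mathbb E[\varphi(f)\nabla^*\xi]=0$ for every smooth Lipschitz $\varphi$. By dominated convergence, this also holds for $\varphi=\mathbf 1_{(a,\infty)}$.

The field $\xi$ is quadratic in $\nabla f$, so $\nabla^*\xi=0$ wherever $\nabla f=0$. In particular, $\nabla^*\xi=0$ almost everywhere on $\{f=a\}$. Step 1 and Cauchy–Schwarz now give $|\mathbb E[\mathbf 1_{\{\tilde f>t\}}\nabla^*\xi]|\le C\rho_t^{1/4}$. Integrating in $t$ and using $\mathbb E\nabla^*\xi=0$,
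$$\mathbb E|\nabla f\wedge\nabla\tilde f|^2=\mathbb E[\tilde f\,\nabla^*\xi]\le C\int\rho_t^{1/4}dt\le C\Big(\int\rho_t\,dt\Big)^{1/5}\Big(\int\rho_t^{1/16}dt\Big)^{4/5}.$$
The function $\tilde f$ is $2$-Lipschitz, so Gaussian concentration gives $\rho_t\le\exp(-(t-\mathbb E\tilde f)^2/8)$. The last integral is therefore at most $C$. By (13) and Jensen's inequality,
$$\mathbb E_{x,y,y'}|\nabla f\wedge\nabla\tilde f|^2\le CR(\tilde c)^{1/5}. \tag{14}$$

*Step 3: the factor of proportionality is nearly constant.* Subtract from $c$ and $\tilde c$ their averages over $y$, which are separable terms. Let $p,\tilde p$ be the $x$-gradients of the results, and define
$$\lambda(x)=\frac{\mathbb E_y\langle p,\tilde p\rangle}{\mathbb E_y|p|^2},\qquad h=\tilde p-\lambda p,\qquad\eta^2=\mathbb E|h|^2\le1 .$$
Lemma A.2 at each $x$, together with (14), gives $\eta^2\le C\tau^{-1}R(\tilde c)^{1/5}$.

The denominator of $\lambda$ is at least $\tau$. The numerator, the denominator and their first two derivatives are bounded by $C$. Hence $|\nabla h|+|\nabla^2h|\le C\tau^{-3}$. Apply (12) to each coordinate $h_i$ and use Cauchy–Schwarz:
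$$\mathbb E|\nabla h|^2=\sum_i\mathbb E[h_i\,\nabla^*\nabla h_i]\le\eta\,\big(\mathbb E|\nabla h|^2+\mathbb E|\nabla^2h|^2\big)^{1/2}\le C\tau^{-3}\eta .$$

The matrices $\nabla p$ and $\nabla\tilde p$ are symmetric. So $\nabla h$ has the same antisymmetric part as $-p\,(\nabla\lambda)^\top$, and therefore $|p\wedge\nabla\lambda|^2\le2|\nabla h|^2$. By the definition of $\tau$, we also have $\mathbb E_y|p\wedge\nabla\lambda|^2\ge\tau|\nabla\lambda|^2$. It follows that
$$\operatorname{Var}\lambda\le\mathbb E|\nabla\lambda|^2\le C\tau^{-4}\eta .$$

Let $\bar\lambda=\mathbb E\lambda$. The Poincaré inequality in $x$, applied for each $y$, gives
$$\|\tilde c-\bar\lambda c\|^2\le\mathbb E|\tilde p-\bar\lambda p|^2\le2\eta^2+8\operatorname{Var}\lambda\le C\tau^{-5}R(\tilde c)^{1/10}.$$
This is the first claim.

*Step 4: the estimator.* By (1), every $2$-sample coupling has density in $[0,2]$ relative to $q_0\otimes q_1$. So $|\ell|$ and $G_2$ are bounded by $\|\cdot\|$. Smooth costs have norm at most $1$, by the Poincaré inequality. The derivation of (11) therefore applies.

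Combining (11) with the first claim gives $\|\hat c-c\|^2\le Cg^{-2}\tau^{-5}\mathcal E(\hat c)^{1/10}$ when $\mathcal E(\hat c)\le1$. When $\mathcal E(\hat c)>1$, the same bound follows from $\|\hat c-c\|\le2$. Finally, $\mathcal E(\hat c)\le2\sup_{\mathcal C}|L_n-L|$, which is twice the supremum in the statement. ∎
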